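# A Short Convergence Proof for Synchronous Regional Aggregation in Hierarchical Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Zhou and Zhou bound the average squared gradient of a non-convex regional loss under synchronous hierarchical federated learning. For $L$-smooth losses with bounded gradient noise and dissimilarity, and any learning rate $\eta\le 1/L$, we prove a convergence bound from two estimates: a triangle inequality for the distance between two clients, and the descent inequality of SGD. For the regional recursion that those authors analyze, our bound implies theirs, with their constants, whenever there are at least two regional aggregations or $\eta L\le\sqrt2-1$. For every other learning rate they allow, their inequality has a counterexample with a single aggregation. If global broadcasts are included, an additional term is necessary, and the same proof supplies it.

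**Keywords:** Federated Learning, Parameter Aggregation, Non-convex Optimization, Client Drift.

## 1. Introduction

In Federated Learning (FL), clients train on private data and a server periodically averages their models [2]. Hierarchical FL (HFL) places regional servers between the clients and the central server. Between two aggregations the client models drift apart, and a convergence proof must measure the cost of this drift.

The main theorem of Chen, Zhou and Zhou [1, Theorem 1] does so for synchronous aggregation within a region. Its proof expands the squared drift repeatedly, passes through six auxiliary terms, and ends with an inequality that has the drift on both sides. We instead follow the unsquared distance between two clients. Both clients perform gradient descent on the same regional loss, up to bounded errors. Their distance therefore obeys a scalar linear recursion, and nothing more about the drift is needed.

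Our contributions are as follows. All of them assume smooth losses and bounded gradient noise and dissimilarity.

- We give a two-step proof of a convergence bound for every $\eta\le1/L$ and every aggregation interval (Theorem 1).
- We deduce the inequality of [1] for the recursion analyzed there, provided that the run has at least two regional aggregations or $\eta L\le\sqrt2-1$ (Theorem 2). We allow unequal weights, client-dependent dissimilarities and correlated noise.
- We show that neither restriction can be removed. The inequality as printed in [1] can fail with a single aggregation and $\eta L>\sqrt2-1$ (Proposition 1). It can also fail when global broadcasts overwrite the regional model (Proposition 2). Theorem 1 remains valid in both situations.

The separate asynchronous statement of [1] is not considered here.

Section 2 reviews earlier proofs, and Section 3 fixes the model and the target inequality. Section 4 contains the convergence proof, Section 5 the counterexamples, and Section 6 the conclusion.

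## 2. Related Work

Analyses of local SGD usually follow the average of the client models [3], and combine a descent inequality with a bound on the mean squared deviation from that average. Non-convex examples are Yu, Jin and Yang [4], Qin, Etesami and Uribe [5] and, for hierarchies, J. Wang et al. [6]. In this approach the drift is bounded in terms of earlier drifts or gradients, summed over time, and absorbed. This calls for a learning rate of order $1/(L\kappa_1)$ or smaller, where $\kappa_1$ is the aggregation interval. In that range [4, 6] have a better dependence on the noise than we obtain, but they do not reach the learning rates allowed in [1].

The closest arguments to ours are the following. S. Wang et al. [7] compare each client with an auxiliary centralized gradient descent, and obtain a drift bound containing $(1+\eta L)^j-1$. Liu et al. [8] extend this to non-convex HFL with exact gradients and Lipschitz losses. Woodworth, Patel and Srebro [9] compare two clients through the gradient of the common objective. They assume convexity, work with squared distances, and tune a parameter in Young's inequality. The growth recursion for two SGD trajectories also underlies the stability theory of Hardt, Recht and Singer [10]. Our descent step is that of Ghadimi and Lan [11], in the biased form of Ajalloeian and Stich [12, Lemma 2].

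We thus take the pairwise comparison from [9] and the unsquared recursion from [7, 10]. Used together, they need no centralized comparison trajectory, no tuning parameter and no absorption step, and they keep the leading constant of [1]. Counterexamples in which clients run to stationary points of non-convex losses also occur, for a different purpose, in Charles and Rush [13]. No result of these papers is used below without proof.

## 3. The Hierarchical Federated Learning Model

### 3.1. The training process in one region

Region $s$ has $K$ clients. Client $k$ holds $D_k\ge1$ samples and has loss $f_k$. Put
$$p_k=\frac{D_k}{\sum_l D_l},\qquad f_s=\sum_k p_kf_k,\qquad f_s^*=\inf f_s>-\infty .$$
Training lasts $N=B\kappa_1\kappa_2$ rounds, and all clients start from the same model. As in Algorithm 1 of [1] and its analysis, a round is one step $w_k^r\mapsto w_k^r-\eta g_k^r$, where $g_k^r$ is a stochastic gradient of $f_k$ at $w_k^r$. After every $\kappa_1$ rounds, all client models are replaced by their weighted average.

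Let $\bar w^r=\sum_kp_kw_k^r$. Regional aggregation preserves this average, so one round takes it to
$$u^{r+1}=\bar w^r-\eta\sum_kp_kg_k^r. \tag{1}$$

The analysis in [1] takes $\bar w^{r}=u^{r}$ in every round (see its Eq. (8)). We call this the *regional recursion*. In the complete algorithm, a global broadcast also overwrites all client models with a common model after every $\kappa_1\kappa_2$ rounds. To cover both settings, define
$$J=\sum_{r=1}^{N-1}\mathbb E\big[f_s(\bar w^r)-f_s(u^r)\big],\qquad \Delta=\mathbb Ef_s(\bar w^0)-f_s^*+J .$$
Thus $J$ is the total change in regional loss caused by broadcasts, and $J=0$ for the regional recursion. The initial and broadcast models are assumed to have finite expected loss.

### 3.2. The target inequality

The quantity to be bounded is
$$G=\frac1N\sum_{r=0}^{N-1}\mathbb E\|\nabla f_s(\bar w^r)\|^2 .$$
With $\sigma$ and $\epsilon_k$ as in Assumption 2 below, Theorem 1 of [1] asserts that, for $3\eta^2L^2<1$,
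$$G\le\frac{2\big(\mathbb Ef_s(\bar w^0)-f_s^*\big)}{N\eta}+\eta L\sigma^2K^2+\frac{\eta^2L^2}{N(1-3\eta^2L^2)}\,\Psi, \tag{2}$$
where
$$\Psi=K\sum_kp_k^2(\Phi_1+\Phi_{2,k}),\qquad \Phi_1=2^{N+4}\sigma^2\Big(1+K\sum_lD_l^2\Big),\qquad \Phi_{2,k}=3\cdot2^{N+3}\epsilon_k^2 .$$
We read the exponent in $\Phi_{2,k}$ as in Eq. (19) of [1]. The endpoint $3\eta^2L^2=1$ is also permitted there, but it makes the denominator vanish.

## 4. The Analysis of Convergence

**Assumption 1 (Smoothness).** Each $\nabla f_k$ is $L$-Lipschitz, and hence so is $\nabla f_s$.

**Assumption 2 (Noise and dissimilarity).** Conditionally on the past, $g_k^r$ has mean $\nabla f_k(w_k^r)$ and variance at most $\sigma^2$. Moreover, $\|\nabla f_k(w)-\nabla f_s(w)\|\le\epsilon_k$ for all $w$.

Both follow from the assumptions of [1], which bound the noise for every sample. Independence between clients is not required. Write
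$$a=\eta L,\qquad h_j=\sum_{i=0}^{j-1}(1+a)^i,\qquad \delta_k=\sigma+\epsilon_k,\qquad \delta=\sum_kp_k(1-p_k)\delta_k .$$

**Theorem 1.** *Under Assumptions 1 and 2, if $0<\eta L\le1$, then*
$$G\le\frac{2\Delta}{N\eta}+a\sigma^2+\frac{4a^2\delta^2}{\kappa_1}\sum_{j=0}^{\kappa_1-1}h_j^2 . \tag{3}$$

*Proof.* For a random vector $X$, let $\|X\|_2=(\mathbb E\|X\|^2)^{1/2}$.

*Step 1: two clients stay close.* By Assumption 2, $\|g_k^r-\nabla f_s(w_k^r)\|_2\le\delta_k$. Since $\nabla f_s$ is $L$-Lipschitz, a local step gives
$$\|w_k^{r+1}-w_l^{r+1}\|_2\le(1+a)\|w_k^r-w_l^r\|_2+\eta(\delta_k+\delta_l).$$
The distance is zero whenever $\kappa_1$ divides $r$. With $j=r\bmod\kappa_1$, it is therefore at most $\eta h_j(\delta_k+\delta_l)$ in round $r$.

Put $m^r=\sum_kp_k\nabla f_k(w_k^r)$. Since $w_k^r-\bar w^r=\sum_{l\ne k}p_l(w_k^r-w_l^r)$, Assumption 1 yields
$$\|m^r-\nabla f_s(\bar w^r)\|_2\le L\sum_{k\ne l}p_kp_l\|w_k^r-w_l^r\|_2\le2a\delta h_j . \tag{4}$$

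*Step 2: the average descends.* The direction $\sum_kp_kg_k^r$ in (1) has conditional mean $m^r$. By the triangle inequality, its conditional variance is at most $\sigma^2$. Smoothness and $a\le1$ give
$$
\begin{aligned}
\mathbb E\big[f_s(u^{r+1})-f_s(\bar w^r)\big]
&\le-\eta\,\mathbb E\langle\nabla f_s(\bar w^r),m^r\rangle+\frac\eta2\|m^r\|_2^2+\frac\eta2a\sigma^2\\
&=\frac\eta2\Big(\|m^r-\nabla f_s(\bar w^r)\|_2^2-\|\nabla f_s(\bar w^r)\|_2^2+a\sigma^2\Big).
\end{aligned}
$$
All terms are finite, by induction on $r$ and the bound $\|\nabla f_s\|^2\le2L(f_s-f_s^*)$. Insert (4) and sum over $0\le r<N$. The left side sums to at least $-\Delta$, and each residue $j$ occurs $N/\kappa_1$ times. Dividing by $N\eta/2$ gives (3). ∎

To obtain (2), it only remains to compare constants.

**Theorem 2.** *Under Assumptions 1 and 2, let $0<\eta L\le1$, and suppose that $B\kappa_2\ge2$ or $\eta L\le\sqrt2-1$. Then*
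$$G\le\frac{2\Delta}{N\eta}+\eta L\sigma^2+\frac{\eta^2L^2}{N}\,\Psi . \tag{5}$$
*In particular, if also $3\eta^2L^2<1$, then (2) holds for the regional recursion. It holds there even without the factors $K^2$ and $(1-3\eta^2L^2)^{-1}$.*

*Proof.* Let $M=B\kappa_2=N/\kappa_1$. By (3), it suffices to show that
$$M\sum_{j<\kappa_1}h_j^2\le6\cdot2^N\qquad\text{and}\qquad24\cdot2^N\delta^2\le\Psi .$$

If $M=1$, then $1+a\le\sqrt2$. Hence $h_j^2\le2^j/(\sqrt2-1)^2<6\cdot2^j$, and the first inequality follows. If $M\ge2$, we use $h_j\le2^j$ and $(M-2)(\kappa_1-1)\ge0$ to get
$$M\sum_{j<\kappa_1}h_j^2\le M4^{\kappa_1}\le2^{M-1+2\kappa_1}\le2^{N+1}.$$

For the second inequality, note that $\delta\le\sigma+\sum_k(1-p_k)p_k\epsilon_k$ and $1+\sum_k(1-p_k)^2\le K$. By Cauchy–Schwarz,
$$\delta^2\le K\sigma^2+K\sum_kp_k^2\epsilon_k^2 .$$
Multiply by $24\cdot2^N$. The second term becomes $K\sum_kp_k^2\Phi_{2,k}$. The first is at most $K\sum_kp_k^2\Phi_1$, because $K\sum_kp_k^2\ge1$ and $\Phi_1\ge16(1+K^2)2^N\sigma^2\ge24K2^N\sigma^2$. ∎

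**Remark.** The last term of (3) does not depend on $N$, whereas that of (2) grows like $2^N/N$. If $a\kappa_1\le1$, then $ah_j=(1+a)^j-1\le(e-1)aj$ for $j<\kappa_1$, so the last term of (3) is at most $4a^2\kappa_1^2\delta^2$. For the regional recursion with $N\ge\kappa_1^2$ and $\eta=1/(L\sqrt N)$, we obtain
$$G\le\frac{2L\Delta+\sigma^2}{\sqrt N}+\frac{4\kappa_1^2\delta^2}{N}.$$

## 5. Evaluation of the Restrictions

The following examples are independent of the proofs above, and show that the restrictions in Theorem 2 are necessary. Both are one-dimensional, with exact gradients, $L=1$, $\eta=a$ and initial model $0$. Both satisfy all the assumptions of [1].

### 5.1. A single aggregation with a large learning rate

**Proposition 1.** *For every $a\in(\sqrt2-1,1/\sqrt3)$, inequality (2) fails for some instance with two clients and $B=\kappa_2=1$.*

*Proof.* Define an even, $1$-smooth function $\varphi$ by $\varphi(0)=0$ and
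$$\varphi'(x)=\begin{cases}-x,&|x|\le1,\\ x-2\operatorname{sgn}x,&|x|\ge1.\end{cases}$$
Its minimum is $-1$. Let $n$ be large enough that $\epsilon=1/((1+a)^n-1)\le2/3$, and take
$$N=\kappa_1=n+15,\qquad (D_1,D_2)=(3,1),\qquad f_1=\varphi-\epsilon x,\qquad f_2=\varphi+3\epsilon x .$$
Then $f_s=\varphi$, $\epsilon_1=\epsilon$ and $\epsilon_2=3\epsilon$.

Consider gradient descent on $\varphi-cx$ from $0$, with $c\ge\epsilon$. Up to the first time it reaches or exceeds $1$, the iterate equals $c((1+a)^r-1)$. It therefore enters $[1,2+c]$ by round $n$. Afterwards it stays in this interval, and its distance to $2+c$ shrinks by the factor $1-a$ in each round.

This describes $w_1^r$ with $c=\epsilon$, and $-w_2^r$ with $c=3\epsilon$. The weighted average of the two limits is $\frac34(2+\epsilon)-\frac14(2+3\epsilon)=1$. Hence, for $0\le i<15$,
$$|\bar w^{n+i}-1|\le\big(1+\tfrac32\epsilon\big)(1-a)^i\le2(1-a)^i .$$
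Since $|\varphi'(1)|=1$ and $y^2\ge2|y|-1$, we get $\varphi'(\bar w^{n+i})^2\ge1-4(1-a)^i$. Thus $NG\ge15-4/a$.

On the other hand, $N$ times the right side of (2) equals
$$\frac2a+\frac{54a^2}{1-3a^2}\,2^{n+15}\epsilon^2 .$$
This tends to $2/a$ as $n\to\infty$, because $(1+a)^2>2$. Finally, $6/a<6(\sqrt2+1)<15$, so (2) fails for large $n$. ∎

Using the common bound $3\epsilon$ for both clients changes only the constant $54$. The corresponding gap in [1] is in its Eq. (19), where earlier drifts are absorbed although they carry the weights $2^{i+1}$.

### 5.2. Global broadcasts

**Proposition 2.** *For every $a\in(0,1/\sqrt3)$ and every $B>1/a$, inequality (2) fails for some instance of the complete algorithm. Hence $J$ cannot be omitted from (5).*

*Proof.* Take two regions with the same numbers of clients and samples. In region $s$, the clients and the regional server all have loss $(x-1)^2/2$. In the other region, they all have loss $(x+1)^2/2$. Then $\sigma=\epsilon_k=0$, and by symmetry every broadcast model is $0$. Each of the $B$ global periods starts at a point with $|f_s'|=1$, so $NG\ge B$. However, $N$ times the right side of (2) equals $1/a$. ∎

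## 6. Conclusion

A linear recursion for the distance between two clients, followed by the SGD descent inequality, gives a non-convex convergence bound for synchronous regional aggregation whenever $\eta\le1/L$. Under Assumptions 1 and 2 and $3\eta^2L^2<1$, the inequality of [1] holds for the regional recursion, for all instances and all $\kappa_1$, exactly when $B\kappa_2\ge2$ or $\eta L\le\sqrt2-1$. In that range it extends to the complete algorithm once the loss change $J$ caused by broadcasts is added to the initial gap.
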